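# A Short Proof of the Recovery Guarantee for Signal Space Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signal space iterative hard thresholding (SSIHT) estimates a signal that is sparse in a possibly coherent dictionary from noisy linear measurements. Giryes and Elad showed that it is stable when a near optimal projection is available, using two lemmas adapted from the cosparse analysis model. We give a short self-contained proof of their theorem, with the same error bound and iteration count, for both the constant and the optimal step size. Completing one square bounds the new squared residual by a weighted average of two squared norms. The hypothesis of the theorem is then exactly the condition for the second norm to shrink. The proof also removes one of the original assumptions.**

## I. Introduction

Suppose that we observe $\mathbf y=\mathbf M\mathbf x_0+\mathbf e$, where $\mathbf M\in\mathbb R^{m\times d}$ is known, $\mathbf e$ is an arbitrary noise vector, and $\mathbf x_0$ is a combination of at most $k$ columns of a dictionary $\mathbf D\in\mathbb R^{d\times n}$. Iterative hard thresholding (IHT) [2] looks for the coefficients of this combination, which need not be identifiable when a few columns of $\mathbf D$ are linearly dependent. Signal space methods, such as the variant of CoSaMP in [3], avoid this difficulty by estimating $\mathbf x_0$ directly.

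Giryes and Elad [1] introduced SSIHT, the signal space version of IHT. They proved that after an explicit number of iterations its error is at most a constant times the noise level. Their proof is adapted from that of Giryes, Nam, Elad, Gribonval and Davies for the analysis model [4], which is the closest earlier work. That proof in turn builds on the treatment of exact projections by Garg and Khandekar [5] and Blumensath [6]. Golbabaee and Davies [7] later studied approximate projections onto general sets. Their Theorem 2 has different conditions and constants, and does not contain the result of [1].

The argument of [1], [4] has two stages. The first bounds the change in the squared residual by a sum of four terms of mixed signs [1, Lemma 4.3]. The second turns this bound into a contraction [1, Lemma 4.4]. It controls the signs through an extra assumption on the step size, and treats large and small residuals separately. It then solves a quadratic inequality in the inverse step size to show that the resulting factor is below one.

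In this work we replace the second stage by a triangle inequality. We start from the usual majorization step of [4]–[6], but finish it by completing a square in the measurement space. When expanded, our bound is the same as the one in [1, Lemma 4.3]. What is new is its form, a convex combination of two squares, from which the contraction can be read directly. No case distinction, quadratic inequality or extra assumption is needed, and no earlier result is invoked.

Sections II and III recall the definitions and the algorithm. Section IV contains the theorem and its entire proof. Section V gives an example in which the one-step estimate is attained.

## II. Preliminaries

We write $\|\cdot\|$ for the $\ell_2$-norm and $\mathbf P_T$ for the orthogonal projection onto the span of the columns of $\mathbf D$ indexed by $T$. The set of sparse signals is
$$\mathcal A_k=\{\mathbf D\boldsymbol\alpha:\|\boldsymbol\alpha\|_0\le k\}.$$
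As in [1], $k<d$. We assume $\mathcal A_k\ne\{\mathbf 0\}$, since otherwise there is nothing to recover.

*Definition 2.1 ($\mathbf D$-RIP [8]):* The constant $\delta_{2k}$ is the smallest number such that, for all $\mathbf z\in\mathcal A_{2k}$,
$$(1-\delta_{2k})\|\mathbf z\|^2\le\|\mathbf M\mathbf z\|^2\le(1+\delta_{2k})\|\mathbf z\|^2. \tag{1}$$

In particular, (1) applies to the difference of any two signals in $\mathcal A_k$.

*Definition 2.2 (Near optimal projection [1], [4]):* A rule $\hat{\mathcal S}_k$ that selects at most $k$ columns is near optimal with constant $C_k$ if, for all $\mathbf z\in\mathbb R^d$,
$$\|\mathbf z-\mathbf P_{\hat{\mathcal S}_k(\mathbf z)}\mathbf z\|^2\le C_k\min_{\mathbf w\in\mathcal A_k}\|\mathbf z-\mathbf w\|^2. \tag{2}$$

*Definition 2.3 (Problem $\mathcal P$):* Given $\mathbf M$, $\mathbf D$, $k$, a rule satisfying (2), and $\mathbf y=\mathbf M\mathbf x_0+\mathbf e$ with $\mathbf x_0\in\mathcal A_k$, estimate $\mathbf x_0$.

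From now on $\delta=\delta_{2k}$, $C=C_k$, and $\sigma$ is the largest singular value of $\mathbf M$. Applying (2) to a vector outside $\mathcal A_k$, and (1) to a nonzero vector in it, gives
$$C\ge1,\qquad \sigma^2\ge1-\delta. \tag{3}$$

## III. Signal Space Iterative Hard Thresholding

An SSIHT step of size $\mu$ is a gradient step followed by a projection:
$$F_\mu(\mathbf x)=\mathbf P_{\hat{\mathcal S}_k(\mathbf g)}\mathbf g,\qquad\text{where }\ \mathbf g=\mathbf x+\mu\mathbf M^*(\mathbf y-\mathbf M\mathbf x). \tag{4}$$
The algorithm starts at $\hat{\mathbf x}^0=\mathbf 0$ and sets $\hat{\mathbf x}^{t}=F_{\mu^t}(\hat{\mathbf x}^{t-1})$, so all its iterates lie in $\mathcal A_k$.

The guarantee in [1] covers two step-size rules. The *constant* rule takes $\mu^t=\mu$. The *optimal changing* rule takes a $\mu^t$ that minimizes $\|\mathbf y-\mathbf M\hat{\mathbf x}^t\|$.

## IV. Algorithm Guarantees

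The following is Theorem 4.2 of [1], with one assumption deleted.

*Theorem 4.1:* In problem $\mathcal P$, fix $\eta>0$ and put
$$b_1=\frac{\eta}{1+\eta},\qquad b_2=\frac{(C-1)\sigma^2b_1^2}{C(1-\delta)}.$$
Run SSIHT either with a constant step size $\mu$, or with the optimal changing step size, in which case $\mu$ stands for $1/(1+\delta)$. Assume that $b_2/b_1^2<1$ and
$$1+\delta\le\frac1\mu<\left(1+\sqrt{1-\frac{b_2}{b_1^2}}\right)b_1(1-\delta). \tag{5}$$
Then the number
$$c=\Big(1+\frac1\eta\Big)^2\Big(\frac1{\mu(1-\delta)}-1\Big)C+(C-1)(\mu\sigma^2-1)+\frac{C}{\eta^2} \tag{6}$$
lies in $(0,1)$, and
$$\|\hat{\mathbf x}^t-\mathbf x_0\|^2\le\frac{(1+\eta)^2}{1-\delta}\|\mathbf e\|^2\qquad\text{for all }\ t\ge t^*=\frac{\log\big(\eta\|\mathbf e\|^2/\|\mathbf y\|^2\big)}{\log c}. \tag{7}$$

For a constant step size, [1] also assumes $1/\mu\le\sigma^2$ and remarks that this may be unnecessary. Theorem 4.1 confirms the remark. If $\mathbf y$ or $\mathbf e$ vanishes, $t\ge t^*$ is read as $c^t\|\mathbf y\|^2\le\eta\|\mathbf e\|^2$. For $\mathbf e=\mathbf 0$, the bound (13) below gives geometric convergence to $\mathbf x_0$.

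Condition (5) forces $\delta<1$, so we may set
$$s=\frac1{\mu(1-\delta)}\ge1,\qquad \gamma=\sqrt{1-\frac{b_2}{b_1^2}}\in(0,1],\qquad \theta=\frac{C\gamma^2}{s}>0.$$
In this notation, the definition of $b_2$ and the right inequality in (5) read
$$(C-1)\mu\sigma^2=\frac Cs(1-\gamma^2), \tag{8}$$
$$\rho:=\frac{s-1+s/\eta}{\gamma}<1. \tag{9}$$
By (8) and (3), $\theta=C/s-(C-1)\mu\sigma^2\le1/s\le1$. The bound in the next lemma is therefore a convex combination.

*Lemma 4.2:* Under the assumptions of Theorem 4.1, let $\mathbf x\in\mathcal A_k$, $\mathbf r=\mathbf y-\mathbf M\mathbf x$ and $\mathbf r^+=\mathbf y-\mathbf MF_\mu(\mathbf x)$. Then
$$\|\mathbf r^+\|^2\le(1-\theta)\|\mathbf r\|^2+\theta\left\|\frac{(s-1)\mathbf r-s\mathbf e}{\gamma}\right\|^2. \tag{10}$$

*Proof:* Put $\mathbf v=F_\mu(\mathbf x)-\mathbf x$ and $\mathbf h=\mathbf x_0-\mathbf x$, both of which lie in $\mathcal A_{2k}$. Taking $\mathbf z=\mathbf g$ and $\mathbf w=\mathbf x_0$ in (2) gives
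$$\|\mathbf v-\mu\mathbf M^*\mathbf r\|^2\le C\|\mathbf h-\mu\mathbf M^*\mathbf r\|^2. \tag{11}$$
Since $\mathbf r^+=\mathbf r-\mathbf M\mathbf v$,
$$
\begin{aligned}
\|\mathbf r^+\|^2-\|\mathbf r\|^2
&\le\tfrac1\mu\|\mathbf v\|^2-2\langle\mathbf M\mathbf v,\mathbf r\rangle\\
&\le C\Big(\tfrac1\mu\|\mathbf h\|^2-2\langle\mathbf M\mathbf h,\mathbf r\rangle\Big)+(C-1)\mu\|\mathbf M^*\mathbf r\|^2\\
&\le C\Big(s\|\mathbf M\mathbf h\|^2-2\langle\mathbf M\mathbf h,\mathbf r\rangle\Big)+\tfrac Cs(1-\gamma^2)\|\mathbf r\|^2\\
&=\tfrac Cs\|s\mathbf M\mathbf h-\mathbf r\|^2-\theta\|\mathbf r\|^2 .
\end{aligned}
$$
The first line uses the upper bound in (1) and $1+\delta\le1/\mu$. The second is (11), expanded and divided by $\mu$. The third uses the lower bound in (1), $\|\mathbf M^*\mathbf r\|\le\sigma\|\mathbf r\|$ and (8). Substituting $\mathbf M\mathbf h=\mathbf r-\mathbf e$ gives (10). □

*Proof of Theorem 4.1:* We first note that $c=1-\theta+\theta\rho^2$. Indeed, with $a=1+1/\eta$ we have $\gamma\rho=sa-1$, so by (8) both this expression and (6) expand to $1+Csa^2-2Ca+(C-1)\mu\sigma^2$. Thus $c$ is a weighted average of $1$ and $\rho^2\in(0,1)$, with $\theta>0$, and so $0<c<1$.

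Let $\mathbf r^t=\mathbf y-\mathbf M\hat{\mathbf x}^t$ and $R_t=\max\big(c^{t/2}\|\mathbf y\|,\ \eta\|\mathbf e\|\big)$. We show by induction that $\|\mathbf r^t\|\le R_t$, which is clear for $t=0$. If it holds for $t$, then the triangle inequality and $\|\mathbf e\|\le R_t/\eta$ give
$$\|(s-1)\mathbf r^t-s\mathbf e\|\le(s-1+s/\eta)R_t=\gamma\rho R_t.$$
Under either step-size rule, $\|\mathbf r^{t+1}\|\le\|\mathbf y-\mathbf MF_\mu(\hat{\mathbf x}^t)\|$. Hence (10) yields
$$\|\mathbf r^{t+1}\|^2\le(1-\theta)R_t^2+\theta\rho^2R_t^2=cR_t^2\le R_{t+1}^2, \tag{12}$$
which completes the induction.

As in [1], we pass from the residual to the error using (1):
$$\sqrt{1-\delta}\,\|\hat{\mathbf x}^t-\mathbf x_0\|\le\|\mathbf r^t-\mathbf e\|\le R_t+\|\mathbf e\|. \tag{13}$$
Finally, $1/\eta\le\gamma\rho<1$ by (9). For $t\ge t^*$ we thus have $c^t\|\mathbf y\|^2\le\eta\|\mathbf e\|^2\le\eta^2\|\mathbf e\|^2$. So $R_t=\eta\|\mathbf e\|$, and (13) becomes (7). □

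## V. A Tight Example

This section is not needed for the proof. It shows that, when $\delta=0$, the one-step factor $c$ in (12) can be attained. The construction resembles the converse example in [7, Section IV-D], but uses orthogonal projections onto dictionary atoms and includes noise.

Take $k=1$, $\mu=1$ and $\mathbf M=[\mathbf I_2,\ \tau\mathbf I_2]\in\mathbb R^{2\times4}$. Let $\mathbf D$ have the two columns $(\mathbf u_1,\mathbf 0)$ and $(\mathbf u_2,\mathbf 0)$, where $\mathbf u_1,\mathbf u_2\in\mathbb R^2$ are unit vectors. Then $\delta=0$ and $\sigma^2=1+\tau^2$, and for $C\ge1$ the assumptions of Theorem 4.1 reduce to
$$c=(C-1)\tau^2+C/\eta^2<1.$$
Fix a unit vector $\mathbf y$, and choose $\mathbf u_1,\mathbf u_2$ so that the lines they span are at squared distances $1/\eta^2$ and $c$ from $\mathbf y$. With $\mathbf x_0=(\langle\mathbf y,\mathbf u_1\rangle\mathbf u_1,\mathbf 0)$ we have $\|\mathbf e\|=1/\eta$ and $R_0=1$.

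The first gradient step gives $\mathbf g=(\mathbf y,\tau\mathbf y)$. Its squared distances to the lines spanned by the two atoms are $1/\eta^2+\tau^2$ and $c+\tau^2=C(1/\eta^2+\tau^2)$. A rule obeying (2) may therefore select the second atom, and then $\|\mathbf r^1\|^2=cR_0^2$.

## VI. Conclusion

The SSIHT guarantee of [1] follows, with its original constants, from the single inequality (10) and an induction. In this form, the square root in condition (5) is the normalization $\gamma$ of a completed square, and the assumption $1/\mu\le\sigma^2$ plays no role. The dictionary enters only through (1)–(3). The same proof therefore applies to any model set that contains the origin, admits a near optimal projection with $C\ge1$, and has differences obeying (1).
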